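# Near-Optimal Fixturing of Assemblies in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a frictionless assembly of rigid parts in space, and a finite set of fixel sites that lie on $k$ of the parts and together immobilize the assembly, we select in deterministic polynomial time $O(k^{7/4}\epsilon^{-3/2}\log^2(2k/\epsilon))$ sites that retain a $1-\epsilon$ fraction of the efficiency of the whole set. One selection serves for the residual radius and for every other measure whose load set is symmetric about the origin. For the residual radius, earlier methods of comparable quality need time, or a number of fixels, exponential in the number of parts. For planar assemblies our bound is $O(k^{5/4}\epsilon^{-1/2}\log^2(2k/\epsilon))$.

In space the bound is tight up to the logarithmic factor, for $\epsilon\le 1/2$ and $k$ large in terms of $\epsilon$. The examples contain further parts that carry no sites; if all parts are counted, the true exponent lies between $8/5$ and $7/4$. The algorithm never evaluates a fixture, and we show that the residual radius of a fixtured assembly is NP-hard to approximate within any constant. Finally, suppose that an algorithm may lose a fixed fraction of a required radius. Unless P = NP, the best ratio within which it can approximate the least number of fixels in polynomial time is $k^{7/4}$, again up to the logarithmic factor.

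## 1 Introduction

Picture a collection of rigid parts that touch one another and must be held still while a tool works on them. The holding is done by fixture elements, or *fixels*. Each fixel touches one part at one point and can only push along the inward normal. The parts push on each other in the same way. There is no friction, and the parts need not be convex. The strongest fixture has a fixel at every available site, but the number of sites may be enormous. We ask how few of them can be kept without a noticeable loss of strength, and whether these can be found quickly.

For a single part a bounded number suffices [KMY92]. Teichmann and Mishra [TM00] extended the measures of strength to assemblies. They optimized them by treating the assembly as one object with a wrench space of high dimension. For the standard measure, the residual radius, their algorithm takes time exponential in the number of parts. They leave open whether the special structure of wrench sets has any bearing on efficiency.

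We show that for assemblies this structure reduces both the time and the number of fixels from exponential to polynomial. We also determine the exponent of the number of fixels.

### 1.1 Fixturing Theory

A unit force $f$ applied at a point $p$ of a part produces the *unit wrench* $w=(f,\tau)\in\mathbb R^6$. Here $\tau=p\times f$, and $p$ is measured from the center of mass of the part. The unit wrenches are exactly the pairs with $|f|=1$ and $f\cdot\tau=0$, and they correspond to oriented lines. For planar parts they are the pairs $(f,\tau)\in\mathbb R^2\times\mathbb R$ with $|f|=1$. See [MSS87] for background.

An assembly of $k'$ parts has wrench space $\mathbb R^d$ with $d=6k'$, one block of coordinates for each part [BMK94]. A contact between two parts gives a vector that is nonzero in two blocks. Let $J$ be the finite set of these vectors.

Call a part *exposed* if it carries at least one site, and number the exposed parts $1,\dots,k$, so that $k\le k'$. Let $U_i$ be the finite set of unit wrenches of the sites on part $i$, placed in block $i$, and let $S=\bigcup_iU_i$. A *fixture* is a subset $G\subseteq S$. With total force at most one, it produces the wrenches in

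$$W(G)=\operatorname{conv}(\{0\}\cup J\cup G).$$

It is a *closure fixture* if the origin is interior to $W(G)$. We assume that $S$ is a closure fixture, since otherwise no subset of it is.

A *load set* is a compact convex set $L\subset\mathbb R^d$ with the origin in its interior. The efficiency of $G$ against $L$ is

$$\rho_L(G)=\max\{\lambda\ge0:\lambda L\subseteq W(G)\}.$$

When $L$ is the Euclidean unit ball, this is the *residual radius* $r(G)$. Another symmetric load set considered in [TM00] is a product of balls, one for each part. In statements about running time, the input is the list of vectors in $J$ and $S$, with rational coordinates.

### 1.2 Optimization Problems in Fixturing

Two problems are studied in [TM00]. **MinCover-L** asks for the fewest fixels that reach a given efficiency. **MaxScale-L** asks for the greatest efficiency that $c$ fixels can reach. For the ball they are called **MinCover-B** and **MaxScale-B**. The algorithm of [TM00] matches the best $c$ points with $4cd\ln c$ points. For the ball it repeatedly finds the facet of a convex hull nearest to the origin, and its running time contains a factor $(cd\log c)^{\lfloor d/2\rfloor}$.

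We allow a small loss of efficiency. In return we compete with fixtures of every size, for all symmetric load sets at once.

> [**SparseFixture**]: Given an assembly and $0<\epsilon<1$, find a small $G\subseteq S$ such that $\rho_L(G)\ge(1-\epsilon)\rho_L(S)$ for every load set with $L=-L$.

We solve this problem in deterministic polynomial time with

$$|G|=O\big(k^{7/4}\epsilon^{-3/2}\log^2(2k/\epsilon)\big)$$

(Theorem 4.3). The bound does not depend on the number of sites, contacts or unexposed parts, or on how weak the best fixture is. For fixed $\epsilon$ and $c=\Omega(k')$ it is asymptotically smaller than $4cd\ln c$.

The exponent arises as $1+\frac12\cdot\frac32$. It is enough to approximate the sites of each part to a relative precision $\delta$ of order $\epsilon/\sqrt k$, provided that precision is measured from two well-chosen centers. Unit wrenches can be approximated to precision $\delta$ by about $\delta^{-3/2}$ of them, whatever the center.

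The resulting bound is nearly sharp. For $\epsilon\le1/2$ and $k$ large in terms of $\epsilon$, some spatial assemblies need $\Omega(k^{7/4}\epsilon^{-3/2})$ fixels for the residual radius alone. Keeping any fixed fraction of the radius can require $\Omega(k^{7/4})$ fixels (Theorem 5.3). These assemblies have many unexposed parts. In terms of the total number of parts, we prove a lower bound of order $(k'/\log k')^{8/5}$ for fixed $\epsilon$ (Theorem 5.4).

The same construction shows that $r(G)$ is NP-hard to approximate within any constant. It also determines the approximability of **MinCover-B** for spatial assemblies when a fixed fraction of the radius may be lost. Our algorithm has ratio $O(k^{7/4}\log^2k)$, and no polynomial-time algorithm has ratio $o(k^{7/4})$ unless P = NP (Theorem 5.5).

### 1.3 Related Geometric Results

Selecting few points whose convex hull retains a large ball is the subject of quantitative Steinitz theorems [BKP82, KMY92]. From an arbitrary set in $\mathbb R^d$ one can select $2d$ points that keep an inverse polynomial fraction of the radius [IN24]. Kirkpatrick, Mishra and Yap [KMY92] keep a fraction close to one, but with at least $13^dd^{(d+3)/2}$ points. Exponential size is unavoidable for arbitrary sets: at least $e^{d\rho^2/2}$ points of the unit sphere are needed to enclose a concentric ball of radius $\rho$ [Bal97, Lecture 2]. Our upper bound is a quantitative Steinitz theorem that escapes this obstruction, because each candidate point lies in a single block.

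Baraff, Mattikalli and Khosla [BMK94] studied the complexity of finding smallest fixtures for assemblies, without a measure of efficiency. Schulman, Goldberg and Abbeel [SGA11] select contacts on one object by discretizing the directions in its wrench space. Brieden [Bri02] showed that the Euclidean norm cannot be maximized over a general polytope within any constant factor unless P = NP.

Several of our tools are borrowed. Lemma 3.1 uses the barycentric spanners of Awerbuch and Kleinberg [AK08]. The determinant potential in Lemma 3.2 is modeled on Khachiyan's method for rounding polytopes [Kha96]. The count in Section 4 refines the packing argument of Dudley [Dud74] and of Bronshteyn and Ivanov [BI75]. That argument also underlies $\epsilon$-kernels [AHV04] and Kamenev's analysis of greedy polytope approximation [Kam92].

Section 2 restates the problem in terms of motions and covers two further ways of limiting the forces. Section 3 gives the algorithm and bounds its loss. Section 4 counts the fixels it selects. Section 5 contains the lower bounds, and Section 6 lists what remains open.

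## 2 Twists and force budgets

An infinitesimal motion of part $i$ is a *twist* $\xi_i=(v,\omega)\in\mathbb R^6$. For the unit wrench $w$ of a force $f$ at $p$, the number $\langle w,\xi_i\rangle=f\cdot(v+\omega\times p)$ is the velocity of $p$ along $f$. Let $\xi\in\mathbb R^d$ list the twists of all parts, and let $h_L(\xi)=\max_{w\in L}\langle w,\xi\rangle$. By polarity, $1/\rho_L(G)$ is the supremum of $h_L$ over the set

$$\{\xi:\langle w,\xi\rangle\le1\text{ for all }w\in J\cup G\}.$$

It is convenient to replace the right-hand side for the sites of part $i$ by a variable $t_i$. Write $x=(t_1,\dots,t_k,\xi)$ and $x_i=(t_i,\xi_i)\in\mathbb R^7$. The *slack* of a site $w\in U_i$ is

$$s_w(x)=t_i-\langle w,\xi_i\rangle=\langle(1,-w),x_i\rangle .$$

It depends only on $x_i$, and we also regard it as a linear function on $\mathbb R^7$. All constraints that do not come from sites are collected in a polyhedron $P_0$. Then

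$$P(G)=\{x\in P_0:s_w(x)\ge0\text{ for all }w\in G\},\qquad \frac1{\rho_L(G)}=\sup_{x\in P(G)}h_L(\xi).\tag{1}$$

Different choices of $P_0$ express different limits on the forces.

1. *Total budget.* Here $t_i=1$, and $\langle w,\xi\rangle\le1$ for $w\in J$. This gives the set $W(G)$ of Section 1.1, which is the convention of [TM00] for the residual radius.
2. *Free contacts.* Here $t_i=1$, and $\langle w,\xi\rangle\le0$ for $w\in J$. Only the fixel forces are limited, and $W(G)$ becomes $\operatorname{conv}(\{0\}\cup G)+\operatorname{cone}J$.
3. *A budget for each part.* Here $t_i\ge0$, $\sum_it_i=1$, and $\langle w,\xi\rangle\le0$ for $w\in J$. Now $W(G)$ becomes $\sum_i\operatorname{conv}(\{0\}\cup(G\cap U_i))+\operatorname{cone}J$.

Put $P=P(S)$. Sections 3 and 4 use only two facts, which hold in all three cases. First, $P$ is bounded, because $S$ is a closure fixture. Second, $P$ contains a point at which all slacks are positive: take $\xi=0$ and all $t_i>0$. Section 5 refers to the total budget.

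For planar assemblies $x_i$ lies in $\mathbb R^4$. The next section applies to them unchanged.

## 3 The Computational Framework

Discarding sites enlarges $P$ to $P(G)$. We shall make sure that every point of $P(G)$ can be brought back into $P$ by mixing in a small amount of a point of $P$. This repair uses a *local center* $y^i$ for each exposed part and one *global center* $p$.

If $y\in P$ has positive slack at every site of part $i$, define

$$\|x\|_{i,y}=\max_{w\in U_i}\frac{|s_w(x)|}{s_w(y)} .$$

This is a seminorm, and it depends only on $x_i$.

A *largest basis* of a finite set of vectors in $\mathbb R^7$ is a basis of their span, chosen from the set, that spans a parallelotope of maximum volume. It can be found by enumeration. By Cramer's rule, every vector of the set has coordinates in $[-1,1]$ with respect to it.

**Lemma 3.1** *For each $i$ one can find in polynomial time a point $y^i\in P$, with positive slacks on $U_i$, such that $\|x\|_{i,y^i}\le14$ for all $x\in P$.*

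**Proof.** Let $V_i$ be the span of $\{x_i:x\in P\}$, and let $m\le7$ be its dimension. First find vertices $x^1,\dots,x^m$ of $P$ such that $x^1_i,\dots,x^m_i$ form a basis of $V_i$. They are found one at a time, by maximizing and minimizing over $P$ a basis of the linear functions that vanish on the vectors found so far.

Next, as long as replacing one $x^l$ by another vertex more than doubles $|\det(x^1_i,\dots,x^m_i)|$, make the replacement. Determinants are taken in $V_i$. Each test consists of $2m$ linear programs. The number of replacements is polynomial, because vertices have polynomial bit length.

At the end, Cramer's rule shows that every $x_i$ with $x\in P$ has coordinates in $[-2,2]$ in this basis. Let $y^i$ be the average of $x^1,\dots,x^m$. For $w\in U_i$ and $x\in P$,

$$0\le s_w(x)\le2\sum_ls_w(x^l)=2m\,s_w(y^i).$$

Since $s_w$ is positive somewhere on $P$, it is positive at $y^i$. □

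A local center is good for one part only. The global center is good for all parts on average.

```
FIND CENTER
Input: The polytope P and the local centers y^1, ..., y^k.
Output: A global center p.

    p = (y^1 + ... + y^k)/k
    repeat:
        for each i, let T_i ⊆ U_i give a largest basis
            of the vectors (1, -w)/s_w(p), w ∈ U_i
        find a vertex x of P that maximizes
            F(x) = Σ_i Σ_{w ∈ T_i} s_w(x)/s_w(p)
        if F(x) ≤ 245k, return p
        p = (7k·p + x)/(7k + 1)
end{FIND CENTER}.
```

**Lemma 3.2** FIND CENTER *stops after $O(k\log(2k))$ iterations. It returns a point $p\in P$, with all slacks positive, such that $\sum_i\|x\|_{i,p}\le245k$ for all $x\in P$.*

**Proof.** The point $p$ is always a convex combination of points of $P$ with positive weight on every $y^i$. Its slacks are therefore positive. Since slacks are nonnegative on $P$, the choice of the sets $T_i$ gives

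$$\sum_i\|x\|_{i,p}\le F(x)\le7\sum_i\|x\|_{i,p}\qquad(x\in P).$$

This proves the claim about the output. It also shows that $\sum_i\|x\|_{i,p}>35k$ whenever $p$ is updated.

To count the updates, regard $p$ as the mean of a probability distribution $\mu$ on $P$. Initially $\mu$ picks $i$ uniformly, and then picks uniformly one of the vertices whose average is $y^i$. An update replaces $\mu$ by its mixture with the point $x$, which receives weight $\gamma=1/(7k+1)$. With $m=\dim V_i$ and independent samples $X^1,\dots,X^m$ from $\mu$, put

$$D_i=\mathbb E\,|\det(X^1_i,\dots,X^m_i)|,\qquad E_i=\mathbb E\,|\det(x_i,X^2_i,\dots,X^m_i)|.$$

Cramer's identity states that

$$\det(X^1_i,\dots,X^m_i)\,x_i=\sum_l\det(X^1_i,\dots,x_i,\dots,X^m_i)\,X^l_i,$$

with $x_i$ in position $l$. Apply $s_w$ for $w\in U_i$, take absolute values, and then take expectations. The $l$th determinant on the right is independent of $X^l$, and $s_w(X^l)\ge0$. Hence $D_i\,s_w(x)\le mE_i\,s_w(p)$, that is, $mE_i\ge D_i\|x\|_{i,p}$.

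After the update, the new value of $D_i$ is therefore at least

$$(1-\gamma)^mD_i+m\gamma(1-\gamma)^{m-1}E_i\ \ge\ (1-\gamma)^7\Big(1+\frac{\|x\|_{i,p}}{7k}\Big)D_i .$$

Since $(1-\gamma)^{7k}\ge1/e$, the product $\prod_iD_i$ grows by a factor of at least $(1+5)/e>2$.

Normalize the determinant in $V_i$ so that the basis of Lemma 3.1 has determinant one. Initially $D_i\ge(7k)^{-7}$, and at all times $D_i\le2^7\,7!$. So there are $O(k\log(2k))$ updates. □

Given a center, we choose sites on one part greedily. Each iteration solves $|U_i|$ linear programs in seven variables.

```
SELECT(i, y, δ)
Input: An exposed part i, a center y, a precision δ.
Output: A set H ⊆ U_i.

    H = ∅
    repeat:
        minimize s_w(z)/s_w(y) over w ∈ U_i and z ∈ R^7,
            subject to ||z||_{i,y} ≤ 1 and s_g(z) ≥ 0 for g ∈ H
        if the minimum is at least -δ, return H
        add the minimizing w to H
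end{SELECT}.
```

No site is added twice. By homogeneity, the output has the following property:

$$s_g(x)\ge0\ \text{ for all }g\in H\quad\Longrightarrow\quad s_w(x)\ge-\delta\,\|x\|_{i,y}\,s_w(y)\ \text{ for all }w\in U_i.\tag{2}$$

The whole algorithm calls SELECT twice for each exposed part.

```
FIND FIXTURE
Input: An assembly and a number 0 < ε < 1.
Output: A fixture G.

1.  find y^1, ..., y^k by Lemma 3.1, and p by FIND CENTER
2.  δ = ε/(2000⌈√k⌉)
3.  return the union over i of SELECT(i, p, δ) and SELECT(i, y^i, δ)
end{FIND FIXTURE}.
```

In the repair, the global center takes care of all but $\sqrt k$ of the parts at once. The remaining parts are handled one at a time by their local centers.

**Lemma 3.3** *Let $G$ be the output of* FIND FIXTURE. *Every $x\in P(G)$ can be written as $(1+\theta)x'-\theta x''$ with $x',x''\in P$ and $0\le\theta\le\epsilon/2$.*

**Proof.** Consider the seminorm

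$$\nu(x)=\max\Big\{\max_i\|x\|_{i,y^i},\ \frac1k\sum_i\|x\|_{i,p}\Big\}.$$

By Lemmas 3.1 and 3.2, it is at most $245$ on $P$. Let $x\in P(G)$, and write $\nu=\nu(x)$. If $\nu=0$, then $x\in P$ and we take $\theta=0$.

Otherwise let $I=\{i:\|x\|_{i,p}>\sqrt k\,\nu\}$, so that $|I|\le\sqrt k$. Put

$$\theta=\delta\nu(\sqrt k+|I|),\qquad x''=\frac{\sqrt k\,p+\sum_{h\in I}y^h}{\sqrt k+|I|},\qquad x'=\frac{x+\theta x''}{1+\theta}.$$

By convexity, $x''\in P$ and $x'\in P_0$. For $w\in U_i$,

$$(1+\theta)\,s_w(x')=s_w(x)+\delta\nu\sqrt k\,s_w(p)+\delta\nu\sum_{h\in I}s_w(y^h).$$

Only the first term on the right can be negative. If $i\notin I$, then (2) with center $p$ gives $s_w(x)\ge-\delta\nu\sqrt k\,s_w(p)$. If $i\in I$, then (2) with center $y^i$ gives $s_w(x)\ge-\delta\nu\,s_w(y^i)$. In both cases $s_w(x')\ge0$. Thus $x'\in P$.

It remains to bound $\theta$. We have $\theta\le2\delta\sqrt k\,\nu\le\epsilon\nu/1000$. The triangle inequality, applied to $x=(1+\theta)x'-\theta x''$, gives

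$$\nu\le245(1+2\theta)\le245+0.49\,\nu .$$

Hence $\nu<500$, and $\theta\le\epsilon/2$. □

## 4 The Number of Fixels

So far we have used only the fact that each site acts on one part. We now use the fact that the unit wrenches are covered by a three-parameter family of lines, or a one-parameter family in the plane.

The centers may lie very near the boundary of $P$, so dividing by the slacks can distort this family badly. The following theorem of Yomdin and Gromov gives a description that is uniform over all distortions. See [Gro87], and [PW06, BN21] for complete proofs.

> Let $E\subseteq[0,1]^n$ be a semialgebraic set of dimension at most $j$, defined by polynomials whose degrees sum to at most $b$. Then $E$ is the union of the images of at most $C(n,j,b)$ maps $(0,1)^j\to E$ of class $C^2$, all of whose partial derivatives of order at most two are bounded by $C(n,j,b)$.

On a family of segments parametrized in this way, a linear function has the form $a(u)+z\,b(u)$. Here $u$ names the segment and $z$ is the position along it. The next lemma bounds the length of a greedy sequence of maxima of such functions, in terms of their Taylor expansions.

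**Lemma 4.1** *Fix $j\in\{1,2,3\}$ and let $0<\delta\le1/2$. For $n=1,\dots,N$ let $(u_n,z_n)\in[0,1]^j\times[0,1]$, and let $\alpha_n,\gamma_n\in\mathbb R^j$ and $\beta_n\in\mathbb R$ have norm at most one. Suppose that for all $n$ and $h$, with $\Delta u=u_h-u_n$ and $\Delta z=z_h-z_n$,*

$$\alpha_n\cdot\Delta u+\beta_n\Delta z+(\gamma_n\cdot\Delta u)\,\Delta z-|\Delta u|^2\ \le\ \begin{cases}-\delta&\text{if }h<n,\\ 0&\text{otherwise.}\end{cases}\tag{3}$$

*Then $N=O(\delta^{-j/2}\log^2(1/\delta))$.*

**Proof.** Let $\sigma=\sqrt\delta$. For an index $n$, let $m$ be the least integer power of two that is at least $\max\{|\beta_n|,|\gamma_n|,\sigma\}$. Put $v_n=(\alpha_n,\beta_n/m)$, and let $g$ be the least integer power of two that is at least $\max\{|v_n|,\sigma\}$. Then $\sigma\le m\le1$ and $\sigma\le g\le2$, so there are $O(\log^2(1/\delta))$ possible pairs $(m,g)$. We fix one pair and show that it has $O(\sigma^{-j})$ indices.

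For these indices put $q_n=(u_n,mz_n)$. Let $Y$ be the union of the balls of radius $g$ around the points $q_n$.

*Disjoint tubes in $Y$.* Let $h<n$ and $\Delta=q_h-q_n$. The vectors $\gamma_n/m$ and $\gamma_h/m$ have norm at most one, so (3) gives

$$v_n\cdot\Delta\le2|\Delta|^2-\delta,\qquad -v_h\cdot\Delta\le2|\Delta|^2 .$$

For $\lambda,\lambda'\in[1/16,1/8]$ it follows that

$$|(q_h+\lambda'v_h)-(q_n+\lambda v_n)|^2\ \ge\ |\Delta|^2+2\lambda'v_h\cdot\Delta-2\lambda v_n\cdot\Delta\ \ge\ \delta/8 .$$

Thus the segments $\{q_n+\lambda v_n:1/16\le\lambda\le1/8\}$ have pairwise disjoint $\sigma/6$-neighborhoods. Each neighborhood lies in $Y$ and has volume $\Omega((|v_n|+\sigma)\sigma^j)=\Omega(g\sigma^j)$. It suffices to prove that $Y$ has volume $O(g)$.

*The volume of $Y$.* The points $q_n$ lie in $[0,1]^j\times[0,m]$, so the claim is clear if $m\le4g$.

Suppose that $m>4g$. Then $\sigma<m/4$ and $|\beta_n|\le mg<m/4$. The choice of $m$ therefore forces $|\gamma_n|>m/2$. Hence some signed coordinate vector $e\in\mathbb R^j$ satisfies $\gamma_n\cdot e\ge m/4$. Split the indices into $2j$ groups according to $e$, and let $Y_e$ be the union of the balls of one group.

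Take two points of $Y_e$ that differ by $T(e/8,1)$ for a real number $T$. The centers $q_n$ and $q_h$ of their balls satisfy $\Delta u=Te/8+O(g)$ and $m\Delta z=T+O(g)$. Substituting in (3) and using $|v_n|\le g$, we obtain

$$\frac{T^2}{32}-\frac{T^2}{64}\le O(g|T|+g^2).$$

So $|T|=O(g)$. The set $Y_e$ has bounded diameter and meets every line of direction $(e/8,1)$ in a set of length $O(g)$. By Fubini's theorem its volume is $O(g)$. □

**Lemma 4.2** *For $\delta\le1/2$,* SELECT$(i,y,\delta)$ *returns $O(\delta^{-j/2}\log^2(1/\delta))$ sites, where $j=3$ in space and $j=1$ in the plane. The implied constant is absolute.*

**Proof.** We first cover the unit wrenches by a $j$-dimensional semialgebraic family of lines. In the plane, fix $f$ and let $\tau$ vary. In space, let $e(f)=f\times(1,0,0)$ if this vector is nonzero, and $e(f)=(0,1,0)$ otherwise. Take the lines $\{(f,\tau+c\,e(f)):c\in\mathbb R\}$, where $|f|=1$ and $\tau$ is orthogonal to both $f$ and $e(f)$.

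For a line $\ell$ of the family, let $\Pi(\ell)$ be the two-dimensional subspace spanned by the vectors $(1,-w)$ with $w\in\ell$. For $w\in U_i$ put $a_w=(1,-w)/s_w(y)$. Each $a_w$ lies in three sets:

- one of the subspaces $\Pi(\ell)$;
- the hyperplane $\{a:\langle a,y_i\rangle=1\}$;
- the parallelotope of vectors with coordinates in $[-1,1]$ with respect to a largest basis of the $a_w$.

The hyperplane misses the origin. So for each $\ell$ the three sets intersect in a segment, a point, or not at all. We regard a point as a segment with equal endpoints.

Write the endpoints in the coordinates of the largest basis, and let $E$ be the set of ordered pairs of endpoints. This set has dimension at most $j$ and lies in a cube $[-1,1]^n$ with $n\le14$. It is defined by a formula of bounded size, in which $y_i$ and the basis appear as coefficients. By quantifier elimination and the theorem quoted above, $E$ is covered by $O(1)$ maps $u\mapsto(A(u),B(u))$ on $(0,1)^j$ whose first and second derivatives are $O(1)$. Every $a_w$ thus equals $(1-z)A(u)+zB(u)$ for one of these maps, some $u$, and some $z\in[0,1]$.

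Fix one map, and list the selected sites assigned to it in their order of selection. Let $(u_n,z_n)$ be the parameters of the $n$th site, and let $\zeta_n$ be the minimizing vector in the iteration that selected it. Define

$$\phi_n(u,z)=-\langle(1-z)A(u)+zB(u),\zeta_n\rangle=a_n(u)+z\,b_n(u).$$

Since $\|\zeta_n\|_{i,y}\le1$, the inner product of $\zeta_n$ with each basis vector lies in $[-1,1]$. Hence $a_n$, $b_n$ and their first two derivatives are $O(1)$. By Taylor's theorem,

$$\phi_n(u_h,z_h)-\phi_n(u_n,z_n)=(\nabla a_n+z_n\nabla b_n)\cdot\Delta u+b_n\Delta z+(\nabla b_n\cdot\Delta u)\,\Delta z+O(|\Delta u|^2),$$

where the coefficients are evaluated at $u_n$.

The rule of SELECT makes the $n$th site a maximizer of $\phi_n$ among all sites, with value greater than $\delta$. The sites selected earlier have value at most zero. So the left side is at most $0$ for all $h$, and less than $-\delta$ for $h<n$. Dividing by a sufficiently large absolute constant $C$ gives (3) with $\delta/C$ in place of $\delta$. Apply Lemma 4.1 and sum over the $O(1)$ maps. □

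We can now state the main result.

**Theorem 4.3** *Consider an assembly with $k$ exposed parts, given by rational wrenches, whose finite set $S$ of sites is a closure fixture. Let $0<\epsilon<1$ be rational. Under any of the three force budgets of Section 2,* FIND FIXTURE *runs in deterministic polynomial time and returns a fixture $G$ of size*

$$O\big(k^{7/4}\epsilon^{-3/2}\log^2(2k/\epsilon)\big)\ \text{ in space},\qquad O\big(k^{5/4}\epsilon^{-1/2}\log^2(2k/\epsilon)\big)\ \text{ in the plane}.$$

*For every load set $L$,*

$$\frac1{\rho_L(G)}\le\frac{1+\epsilon/2}{\rho_L(S)}+\frac{\epsilon/2}{\rho_{-L}(S)} .$$

*In particular, $\rho_L(G)\ge(1-\epsilon)\rho_L(S)$ whenever $L=-L$.*

**Proof.** There are $2k$ calls to SELECT, each with $\delta=\Theta(\epsilon/\sqrt k)$. Lemma 4.2 gives the size of $G$.

For $x\in P(G)$, Lemma 3.3 gives $h_L(\xi)\le(1+\theta)h_L(\xi')+\theta h_{-L}(\xi'')$ with $x',x''\in P$ and $\theta\le\epsilon/2$. The inequality follows from (1).

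The algorithm solves polynomially many linear programs. Each center is a combination of polynomially many vertices of $P$, with weights of polynomial bit length. All these programs therefore have polynomial size. □

Rationality is used only for the running time, so such a fixture exists for arbitrary real data. The theorem also covers fixels that may be placed anywhere on given closed polygonal faces. The wrenches of a face are convex combinations of those at its vertices, as observed in [TM00, Theorem 2.3].

## 5 Assemblies that need many fixels

We first show that a spatial assembly can imitate any system of linear inequalities. We then give a system in which a constant fraction of the sites is needed. The parts we construct are neither convex nor of uniform density.

### 5.1 Building an assembly

A *system* consists of the following rational data:

- a bounded polyhedron $Q=\{x\in\mathbb R^D:Ax\le b\}$ containing the origin;
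- a set $O\subseteq\{1,\dots,D\}$ of *output* coordinates;
- linear maps $\pi_1,\dots,\pi_K:\mathbb R^D\to\mathbb R^6$, and finite sets $U_1,\dots,U_K$ of unit wrenches.

Its *size* is $D+K$ plus the number of nonzero coefficients in $A$, $b$ and the maps $\pi_i$. For a subset $G$ of the disjoint union of the $U_i$, put

$$R(G)=\max\{\,|x_O|:\ x\in Q,\ \langle w,\pi_ix\rangle\le0\text{ for all }i\text{ and all }w\in G\cap U_i\,\}.$$

**Lemma 5.1** *Given a system and a rational $\eta>0$, one can compute in polynomial time a number $Z>0$ and the wrenches of a spatial assembly with the following properties. The number of parts is linear in the size of the system. There are $K+1$ exposed parts, whose sites are $U_1,\dots,U_K$ and a set $U_0$ of twelve sites. For every $G\subseteq U_1\cup\dots\cup U_K$,*

$$R(G)\le\frac1{Z\,r(G\cup U_0)}\le R(G)+\eta .$$

**Proof.** *Geometry.* Any finite list of contacts and sites on prescribed oriented lines can be realized. Choose distinct points on the lines. At a contact, place two small balls, one for each part, tangent at the chosen point and centered on the line. At a site, place one such ball. Join the balls of each part by thin tubes that avoid the other parts and the chosen points. Give each part four further balls whose centers surround the origin, with densities that put its center of mass at the origin.

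A contact of parts $i$ and $h$ on the line with unit wrench $w$ then imposes $\langle w,\xi_i-\xi_h\rangle\le1$ on $P$. A *link* is a pair of contacts on the same line with opposite orientations. We design the assembly through its *ideal* constraints, in which the right-hand side $1$ of every contact and fixel is replaced by $0$. An ideal link is an equation.

*Arithmetic.* Part $0$ is a base. Its sites $U_0$ are six linearly independent unit wrenches and their negatives, so ideally $\xi_0=0$.

Let $e_1,e_2,e_3$ be the coordinate vectors, with $e_3$ vertical. A *beam* is a part linked to the base along four lines: the first two coordinate axes, and the lines of direction $e_2$ through $e_1$ and through $e_3$. Ideally its twist has $v_1=v_2=\omega_1=\omega_3=0$, and its vertical velocity at the point $ce_1$ is $v_3-c\,\omega_2$.

A *slider* has a fifth link to the base, along the line of direction $e_1$ through $e_3$. Ideally it can only translate vertically, and we call $v_3$ its *value*. The base acts as a slider of value $0$.

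Link a beam to three sliders along the vertical lines through $0$, $e_1$ and $ce_1$. Their values must then satisfy $z_3=(1-c)z_1+cz_2$, and the twist of the beam is determined by $z_1$ and $z_2$. This provides scaling and averaging. Hence any linear form with $l$ terms can be computed by $O(l+1)$ parts.

*The system.* Take sliders with values $x_1,\dots,x_D$ and $t$. Compute the entries of $Ax-bt$ and the number $-t$. Bound each of them above by one vertical contact with the base. Since $Q$ is bounded, the ideal constraints say that $t\ge0$ and $x\in tQ$.

Fix six linearly independent rational unit wrenches $w^1,\dots,w^6$ whose forces have nonzero vertical components $f^1_3,\dots,f^6_3$. For $i\ge1$, link part $i$ along the line of each $w^l$ to a slider of value $\langle w^l,\pi_ix\rangle/f^l_3$. Ideally this forces $\xi_i=\pi_ix$. Give part $i$ the sites $U_i$.

For every $o\in O$, add an output slider of value $Mx_o$, using a beam with $z_1=0$, $z_2=x_o$ and $c=M$. In an ideal solution, the twists of all other parts are linear functions of $(x,t)$ that do not depend on $M$. So every ideal solution for the fixture $G\cup U_0$ satisfies

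$$|\xi|\le t\,(MR(G)+H_0),$$

where $H_0$ has polynomial bit length and is independent of $M$ and $G$. We may assume that $H_0\ge R(\emptyset)$.

*The scale.* Let $\Lambda\ge1$. Add one last contact, which we do not count among the ideal constraints. It joins the slider $t$ to the base along the line through the origin with direction $(\Lambda^2-1,0,2\Lambda)/(\Lambda^2+1)$. For the relative twist of these two parts it imposes

$$(\Lambda^2-1)v_1+2\Lambda v_3\le\Lambda^2+1.\tag{4}$$

One of their links gives $v_1\ge-1$, and therefore $v_3\le\Lambda$.

By (1), $1/r(G\cup U_0)$ is the supremum of $|\xi|$ under the actual constraints. For a lower bound, take $x$ attaining $R(G)$, and take the ideal solution with slider values $\Lambda x$ and $t=\Lambda$. Give the slider $t$ the additional velocity $-e_1$. Now (4) holds with equality. The left side of every other constraint was at most $0$ and has changed by at most $1$. Hence $1/r(G\cup U_0)\ge\Lambda MR(G)$.

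For an upper bound, drop (4). The remaining polyhedron is the sum of the ideal cone and a polytope whose vertices have polynomial bit length [Sch86, Theorem 10.2]. Every feasible $\xi$ is thus within distance $H$ of an ideal solution, where $H$ has polynomial bit length and is independent of $\Lambda$ and $G$. That solution has $t\le\Lambda+2H$. Therefore

$$1/r(G\cup U_0)\le(\Lambda+2H)(MR(G)+H_0)+H .$$

Choose first $M$ and then $\Lambda$ sufficiently large, both of polynomial bit length, and put $Z=\Lambda M$. □

### 5.2 Lower bounds

Fix a rational $\epsilon\in(0,1)$, and put

$$\kappa=\frac{(1-\epsilon)^2}2,\qquad R_0=(1-\epsilon)\frac{\sqrt{1+2\epsilon}}{1+\epsilon}<1-\epsilon .$$

The next system has many large motions. Each of them violates one site slightly on each part of a set that we call a frame. Different frames overlap very little, so one motion is of little use in repairing another.

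**Lemma 5.2** *Suppose that $\{1,\dots,K\}$ has $N$ partitions into sets of size $s$, called frames, and that two frames from different partitions share at most $\mu s$ elements, where $\mu>0$ is rational. Put $\delta=2\epsilon\mu/\kappa$, and suppose that $N\le(16\sqrt\delta)^{-3}$. Then there is a system with $|U_1|=\dots=|U_K|=N$ such that $R(G)=1$ whenever $|G|\le\kappa KN$, while $R(U_1\cup\dots\cup U_K)\le R_0$.*

**Proof.** *The sites.* Take $N$ points $(u,a_3)\in[0,1/8]^2\times[0,1/8]$ of a grid whose spacing is rational and lies between $\sqrt\delta$ and $2\sqrt\delta$. Replace each by

$$a=\Big(\frac{2u}{1-|u|^2},\,a_3\Big)\in\mathbb R^3 .$$

This map does not decrease distances. Indeed, its first component is the gradient of $-\ln(1-|u|^2)$, whose Hessian is at least twice the identity. The points $a$ therefore have pairwise distances at least $\sqrt\delta$. They have norm less than $1/2$, so their distances are less than one. Assign one point to each partition, and let $a_F$ be the point assigned to the partition of the frame $F$.

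The number $\lambda_a=(1+a_1^2+a_2^2)^{-1/2}=(1-|u|^2)/(1+|u|^2)$ is rational. Define unit wrenches and twists by

$$w_a=\lambda_a\big(a_1,\ a_2,\ 1;\ a_3,\ |a|^2,\ -a_1a_3-a_2|a|^2\big),$$

$$\zeta_a=\big(2a_1,\ 2a_2,\ \delta-|a|^2;\ 2a_3,\ -1,\ 0\big),\qquad\zeta_*=(0,0,\delta;0,0,0).$$

Then

$$\langle w_a,\zeta_{a'}\rangle=\lambda_a(\delta-|a-a'|^2),\qquad\langle w_a,\zeta_*\rangle=\lambda_a\delta .$$

Every $U_i$ is a copy of the $N$ wrenches $w_a$. We write $(i,a)$ for the corresponding site.

*The system.* There is a variable $\alpha_F\ge0$ for each frame and a variable $\beta_i\ge0$ for each $i$. They are subject to $\sum_F\alpha_F\le1$ and $\sum_i\beta_i\le\kappa s$. The outputs are the $\alpha_F$, so $R(G)\le1$ for all $G$. Put

$$\pi_i(\alpha,\beta)=\sum_{F\ni i}\alpha_F\,\zeta_{a_F}-\beta_i\,\zeta_* .$$

The site $(i,a)$ imposes

$$\sum_{F\ni i}\alpha_F\,(\delta-|a-a_F|^2)\le\delta\beta_i.\tag{5}$$

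*Few sites.* The $KN$ sites are partitioned into the groups $\{(i,a_F):i\in F\}$, one group of size $s$ for each frame. If $|G|\le\kappa KN$, then $G$ contains at most $\kappa s$ sites from the group of some frame $F$. Set $\alpha_F=1$. Set $\beta_i=1$ for those $i\in F$ with $(i,a_F)\in G$, and set all other variables to zero. Since $|a-a_F|^2\ge\delta$ for $a\ne a_F$, inequality (5) holds at every site of $G$. Hence $R(G)=1$.

*All sites.* Suppose that (5) holds at every site, and fix a frame $F$. For $i\in F$, the site $(i,a_F)$ gives

$$\delta\alpha_F\le\delta\beta_i+\sum_{F'\ni i,\ F'\ne F}\alpha_{F'} .$$

Summing over $i\in F$ yields $\delta s\alpha_F\le\delta\kappa s+\mu s(1-\alpha_F)$. Thus

$$\alpha_F\le\frac{\delta\kappa+\mu}{\delta+\mu}=\frac{\kappa(1+2\epsilon)}{2\epsilon+\kappa}=R_0^2 .$$

Finally, $|\alpha|^2\le\max_F\alpha_F\le R_0^2$. □

Apply Lemma 5.1 to this system with $\eta<1-\epsilon-R_0$. The assembly has $r(S)\ge1/(Z(R_0+\eta))$. A fixture $G$ with at most $\kappa KN$ fixels has

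$$r(G)\le r(G\cup U_0)\le1/Z<(1-\epsilon)\,r(S).\tag{6}$$

It remains to choose the frames.

**Theorem 5.3** *There is an absolute constant $c_0>0$ with the following property. For every $\epsilon\in(0,1)$ and all $k\ge k_0(\epsilon)$, some spatial assembly with at most $k$ exposed parts, and further unexposed parts, has $r(S)>0$ and needs at least*

$$c_0(1-\epsilon)^5\,k^{7/4}\epsilon^{-3/2}$$

*fixels to reach residual radius $(1-\epsilon)r(S)$.*

**Proof.** By increasing $\epsilon$ slightly, we may assume that it is rational. Let $q$ be the largest prime with $q^2+1\le k$. Identify the $K=q^2$ indices with the points of $\mathbb F_q^2$.

For each $(b,b')\in\mathbb F_q^2$, the graphs of the $q$ polynomials $bX^2+b'X+c$ form a partition. Two distinct graphs share at most two points, so $s=q$ and $\mu=2/q$. Take

$$N=\lfloor(16\sqrt\delta)^{-3}\rfloor=\Theta\big((\kappa q/\epsilon)^{3/2}\big)$$

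of the $q^2$ partitions, which is possible for large $q$. Then $\kappa KN=\Omega(\kappa^{5/2}q^{7/2}\epsilon^{-3/2})$ and $q=\Theta(\sqrt k)$. The theorem follows from (6). □

To keep the number of unexposed parts small, we use frames for which the maps $\pi_i$ can be computed quickly.

**Theorem 5.4** *Fix $\epsilon\in(0,1)$. For all large $k'$, some spatial assembly with at most $k'$ parts in total has $r(S)>0$ and needs $\Omega((k'/\log k')^{8/5})$ fixels to reach residual radius $(1-\epsilon)r(S)$. The implied constant depends on $\epsilon$.*

**Proof.** Again we may assume that $\epsilon$ is rational. Let $q=2^n$, and let $\varphi:\mathbb F_{q^3}\to\mathbb F_2^{2n}$ be a surjective $\mathbb F_2$-linear map. The $K=q^5$ indices are the pairs $(u,z)\in\mathbb F_{q^3}\times\mathbb F_2^{2n}$. Each $b\in\mathbb F_{q^3}$ gives a partition into the frames

$$F_{b,c}=\{(u,\varphi(bu)+c):u\in\mathbb F_{q^3}\},\qquad c\in\mathbb F_2^{2n}.$$

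Frames have size $q^3$, and two frames from different partitions share $q$ elements. So $\mu=q^{-2}$, and we may use $N=\Theta(q^3)$ of the partitions. By (6), $\Omega(q^8)$ fixels are needed.

Apart from the term in $\beta$, each of the six coordinates of $\pi_{(u,z)}$ has the form $\sum_bg(b,z+\varphi(bu))$. Here $g(b,c)$ is a constant multiple of the variable of $F_{b,c}$, or zero if the partition $b$ is not used. With $\hat g(b,\chi)=\sum_c(-1)^{\chi\cdot c}g(b,c)$, this sum equals

$$q^{-2}\sum_{\chi\in\mathbb F_2^{2n}}(-1)^{\chi\cdot z}\sum_b(-1)^{\chi\cdot\varphi(bu)}\,\hat g(b,\chi).$$

The map $b\mapsto\chi\cdot\varphi(bu)$ is $\mathbb F_2$-linear, so the inner sum is an entry of the Walsh–Hadamard transform of $\hat g(\cdot,\chi)$. Three rounds of fast transforms therefore compute all these sums with $O(q^5\log q)$ additions and scalings.

Introduce a variable, with its defining equation, for every intermediate result. This does not change $R$, and the system now has size $O(q^5\log q)$. Lemma 5.1 gives an assembly with $O(q^5\log q)$ parts. Take $q$ as large as the bound $k'$ permits. □

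### 5.3 Computational lower bounds

Theorem 5.3 leaves open whether a fast algorithm could return a small fixture whenever one exists. To rule this out we use the hardness of *label cover*.

An instance is a bipartite graph with sides $\mathcal A$ and $\mathcal B$, in which all vertices of $\mathcal B$ have the same positive degree. It comes with two finite alphabets $\Sigma_{\mathcal A}$ and $\Sigma_{\mathcal B}$, and a map $\psi_e:\Sigma_{\mathcal A}\to\Sigma_{\mathcal B}$ for each edge $e$. A labeling of the vertices satisfies $e$ if $\psi_e$ takes the label of its endpoint in $\mathcal A$ to the label of its endpoint in $\mathcal B$. The *value* is the largest fraction of edges that a labeling satisfies. For every fixed $\gamma\in(0,1)$, it is NP-hard to distinguish value $1$ from value at most $\gamma$ [ALM+98, Raz98]; see [Fei98] for the regular form.

**Theorem 5.5** *Fix a rational $\epsilon\in(0,1)$ and $k\ge k_0(\epsilon)$. Given a spatial assembly with at most $k$ exposed parts and any number of unexposed ones, a set $U_0$ of twelve sites, and a number $0<\rho\le r(S)$, it is NP-hard to distinguish the following cases.*

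1. *$r(U_0)\ge\rho$.*
2. *$r(U_0)<(1-\epsilon)\rho$, and every fixture with $r(G)\ge(1-\epsilon)\rho$ has at least $c_0(1-\epsilon)^5k^{7/4}\epsilon^{-3/2}$ fixels.*

**Proof.** Take a label cover instance whose value is either $1$ or at most $R_0^2$. Consider variables $X_{a,\sigma}\ge0$, for $a\in\mathcal A$ and $\sigma\in\Sigma_{\mathcal A}$, with $\sum_\sigma X_{a,\sigma}\le1$ for each $a$. Define

$$z_{b,\tau}=\frac1{\deg b}\sum_{e=(a,b)}\ \sum_{\sigma:\psi_e(\sigma)=\tau}X_{a,\sigma}\qquad(b\in\mathcal B,\ \tau\in\Sigma_{\mathcal B}).$$

Let $C$ be the maximum of $|z|$. Up to normalization, this is the collision value of Dinur and Steurer [DS14].

By convexity, the maximum is attained when $X$ describes a partial labeling of $\mathcal A$. Label each $b$ with a $\tau$ that maximizes $z_{b,\tau}$. Since $\sum_\tau z_{b,\tau}^2\le\max_\tau z_{b,\tau}$, the value of the instance is at least $C^2/|\mathcal B|$. So value at most $R_0^2$ gives $C\le R_0\sqrt{|\mathcal B|}$. Value $1$ gives $C=\sqrt{|\mathcal B|}$, because a satisfying labeling attains this bound.

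Extend the system of Theorem 5.3 by one copy of the variables $(X,z)$ for each frame $F$, with $\sum_\sigma X_{a,\sigma}\le\alpha_F$ in that copy. Make the copies of $z$ the outputs in place of $\alpha$. This multiplies every $R(G)$ by $C$.

Apply Lemma 5.1 with a fixed $\eta<1-\epsilon-R_0$. Choose a rational $R_1$ with

$$R_0\sqrt{|\mathcal B|}+\eta\le R_1<(1-\epsilon)\sqrt{|\mathcal B|},$$

and put $\rho=1/(ZR_1)$. In both cases $r(S)\ge1/(Z(CR_0+\eta))\ge\rho$.

If the value is at most $R_0^2$, then $r(U_0)\ge1/(Z(C+\eta))\ge\rho$. If the value is $1$, then every fixture with at most $\kappa KN$ fixels outside $U_0$ has radius at most $1/(Z\sqrt{|\mathcal B|})<(1-\epsilon)\rho$. □

Since $\epsilon$ may be close to one, the residual radius of a given fixture is NP-hard to approximate within any constant.

Now fix $\epsilon$, and let $c^*$ be the least number of fixels that reach a feasible radius $\rho>0$. Suppose that a polynomial-time algorithm always reaches $(1-\epsilon)\rho$ with at most $A(k)\,c^*$ fixels. In the first case of the theorem it returns at most $12A(k)$ fixels. Hence $A(k)=\Omega(k^{7/4})$ unless P = NP. On the other hand $c^*\ge1$, because an assembly without fixels can move as a whole. So FIND FIXTURE achieves $A(k)=O(k^{7/4}\log^2k)$.

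## 6 Concluding Remarks

The bottleneck in [TM00] is the computation of the residual radius. For large assemblies that computation is intractable unless P = NP, yet a nearly optimal fixture can be found without it. Linear programming, together with the fact that each fixel acts on a single part, is enough.

Three questions remain. We do not know whether the factor $\log^2(2k/\epsilon)$ is needed. In terms of the total number of parts, the exponent is only known to lie between $8/5$ and $7/4$. Finally, our lower bounds use the third dimension to let parts pass around one another. It would be interesting to know whether planar assemblies, or assemblies of convex parts, have nearly optimal fixtures of nearly linear size.
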